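\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Uc}{\mathcal{U}}
\newcommand{\Vc}{\mathcal{V}}

\begin{document}
\title{On the Fundamental Limits of Relay Compression in Hierarchical Secure Aggregation with a Global Dropout Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study two-round information-theoretic secure aggregation through $U$ relays with $V$ users each. Up to $T$ users collude, and the only guarantee on dropouts is that $K_0$ users survive in total, where $T<K_0\le (U-1)V$. A relay must therefore encode its users' second-round messages without knowing how many users have survived elsewhere. Forwarding achieves the relay rate $n=\min\{V,K_0\}/(K_0-T)$, which is large when clusters are large and the two thresholds are close. We ask how far coding can reduce this rate when the input length, the key size and the second-round user rate are unrestricted.

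The answer changes twice as relays are added. With two relays, the optimal rate is $\frac12\log_2 n+O(1)$. With three relays, we achieve $O(n^{2/3})$ by a linear scheme in which the relays supply one another's side information for coded caching. For schemes with additive decoders, a class that contains all linear schemes and allows arbitrary keys and encoders, we prove that $n^{2/3}$ is the optimal order for three relays and that four or more relays require $\Omega(n/\log n)$. For arbitrary decoders, we prove the weaker bound $\Omega(n^{1-1/(U-1)})$ for fixed $U$. We also show that forwarding is asymptotically optimal among all schemes when $U\gg\log n$ and $K_0/(UV)$ is bounded away from $0$ and $1$.
\end{abstract}

\section{Introduction}

Secure aggregation lets a server compute the sum of many users' inputs, such as model updates in federated learning, without learning anything else~\cite{Bonawitz,ZhaoSun}. In \emph{hierarchical secure aggregation} (HSA), the users reach the server through relays~\cite{HSA}. The benefit of a relay is that it adds up what it receives, so that a whole cluster costs the server no more than a single user.

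Dropouts put this benefit in doubt. Users mask their inputs in a first round, and a second round is needed to remove the masks of those who survived~\cite{ZhaoSun,LightSecAgg}. Li, Zhao, Zhang and Caire~\cite{LZZC} formulated this two-round problem for hierarchical networks with user dropouts, relay dropouts and collusion. Their relays add in the first round but only \emph{forward} in the second. Their model also imposes quotas: at least $U_0$ relays survive, and each of them keeps at least $V_0$ users. They propose more realistic dropout models as a direction for further work.

We keep the network and protocol of~\cite{LZZC} and remove the quotas. As in the single-hop model of Zhao and Sun~\cite{ZhaoSun}, any set of at least $K_0$ users may survive, however it is spread over the clusters. The requirements are as follows.

\textbf{Correctness:} The server recovers the sum of the inputs of the first-round survivors.

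\textbf{Security:} Together with any $T$ users, the server learns only this sum. A relay together with any $T$ users learns nothing, unless this coalition covers all first-round survivors, in which case it unavoidably learns the sum.

Our question is whether relays can aggregate in the second round. If they knew the final set of survivors, each could apply its part of the linear decoder and send a message as long as one input. But a relay sees only its own cluster, and forwarding costs $n=\min\{V,K_0\}/(K_0-T)$ input lengths. For $K_0=T+1\ge V$ this equals $V$, so the benefit of the relay is lost. We determine how much of this cost is unavoidable.

Other work on HSA treats straggling links~\cite{Lu} or a dropout budget for each cluster~\cite{ZSWZ}. In communication-efficient secret sharing~\cite{HLKB}, the responses depend on how many shareholders take part, which is the information our relays lack.

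Several of our tools have earlier sources. Masking with shared masks follows~\cite{ZhaoSun,LightSecAgg,LZZC}. The two-relay scheme averages biclique covers of a difference graph, in the manner of Stinson~\cite{Stinson}. The best single cover has load $\frac12\log_2n+\frac14\log_2\log_2n+O(1)$~\cite{Damasdi}, whereas our converse applies to all schemes. The three-relay scheme uses the coded delivery of Maddah-Ali and Niesen~\cite{MAN}, with labels similar to those in~\cite{PDA}. Related cancellations appear in simultaneous-message protocols~\cite{PRS}.

The bounds in Theorem~\ref{thm:general}(a),(b) apply Csirmaz's independent-sequence method~\cite{Csirmaz}, and the exponent in~(a) is that of Beimel's bound for hypergraph access structures~\cite{Beimel}. Related bounds are known for bipartite~\cite{CMP} and general~\cite{Williamson} access structures. Our stronger converses use common information, a standard tool for linear secret sharing~\cite{FKMP}. The main new ingredients are a cache placement that respects the collusion threshold and the sampling arguments of Sections~\ref{sec:three} and~\ref{sec:four}.

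\subsection{Summary of Contributions}
\begin{itemize}
\item For two relays, we determine the optimal second-round relay rate over all schemes to within an additive constant. It is $\frac12\log_2n+O(1)$.
\item For three relays, we construct a linear scheme of rate $O(n^{2/3})$ for long inputs, and prove a matching converse for additive decoders.
\item For four or more relays and additive decoders, we prove that forwarding is optimal up to a factor $O(\log n)$. The optimal exponent of $n$ for linear schemes is thus $0$, $2/3$ and $1$ for $U=2$, $U=3$ and $U\ge4$, respectively.
\item For arbitrary decoders, we prove polynomial lower bounds for all $U\ge3$. We also show that forwarding is asymptotically optimal when $U\gg\log n$ and $K_0/(UV)$ is bounded away from $0$ and $1$, and that any large saving at the relays forces a proportional increase in the user rate.
\end{itemize}

\section{Problem Statement}

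There are $U\ge2$ relays and a set $\Kc=[U]\times[V]$ of users. Relay $u$ serves the cluster $\Mc_u=\{u\}\times[V]$. User $i\in\Kc$ has an input $W_i\in\F_q^L$ and a key $Z_i$ supplied by a trusted party. The inputs are independent and uniform, and they are independent of the keys. Uniformity and independence among the inputs are needed only for the converses. A set used as a subscript denotes the corresponding collection of variables.

\subsection{Communication Protocol}

\textbf{1) First round.} User $i$ sends its relay a function $X_i^{(1)}$ of $(W_i,Z_i)$. Relay $u$ hears from a set $\Vc_u^{(1)}\subseteq\Mc_u$ and sends a function $Y_u^{(1)}$ of this set and the messages heard. The server hears from a set $\Uc^{(1)}\subseteq[U]$ of relays and announces $\Sc^{(1)}=\bigcup_{u\in\Uc^{(1)}}\Vc_u^{(1)}$.

\textbf{2) Second round.} User $i\in\Sc^{(1)}$ sends a function $X_i^{(2)}$ of $(W_i,Z_i,\Sc^{(1)})$. Relay $u\in\Uc^{(1)}$ hears from a possibly empty set $\Vc_u^{(2)}\subseteq\Vc_u^{(1)}$. It sends a function $Y_u^{(2)}$ of $\Sc^{(1)}$, $\Vc_u^{(2)}$ and the second-round messages heard. The server hears from $\Uc^{(2)}\subseteq\Uc^{(1)}$.

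A dropout pattern is \emph{admissible} if
\begin{equation}
\sum_{u\in\Uc^{(2)}}|\Vc_u^{(2)}|\ge K_0 .
\end{equation}
We assume $1\le K_0\le(U-1)V$, so that the loss of one relay is tolerated, as it is in~\cite{LZZC}.

\subsection{Correctness and Security}

Write $W_\Sigma=\sum_{i\in\Sc^{(1)}}W_i$. For every admissible pattern, every $u\in[U]$ and every $\Tc\subseteq\Kc$ with $|\Tc|\le T$, we require
\begin{align}
\text{[Correctness]}\quad& H\big(W_\Sigma\,\big|\,Y^{(1)}_{\Uc^{(1)}},Y^{(2)}_{\Uc^{(2)}}\big)=0,\label{eq:cor}\\
\text{[Server security]}\quad& I\big(Y^{(1)}_{[U]},Y^{(2)}_{\Uc^{(1)}};W_\Kc\,\big|\,W_\Sigma,W_\Tc,Z_\Tc\big)=0,\label{eq:ser}\\
\text{[Relay security]}\quad& I\big(X^{(1)}_{\Mc_u},X^{(2)}_{\Mc_u\cap\Sc^{(1)}};W_\Kc\,\big|\,W_\Tc,Z_\Tc\big)=0.\label{eq:rel}
\end{align}
These are the constraints of~\cite{LZZC}, with one necessary change. If $\Sc^{(1)}\subseteq\Mc_u\cup\Tc$, then Relay $u$ and the colluders can compute everything the server uses in~\eqref{eq:cor}. In this case only, we add $W_\Sigma$ to the conditioning in~\eqref{eq:rel}. None of our converses uses~\eqref{eq:rel}.

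\subsection{Communication Rates and Additive Decoders}

The rates $R_X^{(1)},R_Y^{(1)},R_X^{(2)},R_Y^{(2)}$ are the worst-case lengths of the four kinds of messages, in $q$-ary symbols, divided by $L$. A scheme has an \emph{additive decoder} if, for each admissible pattern, there are functions $\varphi_u$ with values in $\F_q^L$ such that
\begin{equation}
W_\Sigma=\sum_{u\in\Uc^{(2)}}\varphi_u\big(Y_u^{(2)},Y^{(1)}_{\Uc^{(1)}}\big).\label{eq:add}
\end{equation}
The $\varphi_u$ may be nonlinear and may depend on the whole pattern. The keys and encoders are unrestricted. Every linear scheme has an additive decoder.

Let $R^*$ be the infimum of $R_Y^{(2)}$ over all schemes and all $L$. Let $R^+\ge R^*$ be the infimum over schemes with additive decoders. For $T<K_0$, put
\begin{equation}
g=K_0-T,\qquad n=\frac{\min\{V,K_0\}}{g}.
\end{equation}

\section{Main Results}

\begin{theorem}\label{thm:main}
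Let $1\le K_0\le(U-1)V$. A scheme exists if and only if $T<K_0$, and in that case
\begin{align}
U=2:&\qquad \tfrac12\log_2n-\tfrac54\le R^*\le R^+\le\tfrac12\log_2n+\tfrac52,\label{eq:two}\\
U=3:&\qquad R^+=\Theta(n^{2/3}),\label{eq:three}\\
U\ge4:&\qquad \Omega(n/\log n)\le R^+\le n.\label{eq:four}
\end{align}
The asymptotics are for $n\to\infty$, with absolute constants. The upper bounds are achieved over every $\F_q$ by linear schemes with $R_X^{(1)}=R_Y^{(1)}=1$.
\end{theorem}

\begin{theorem}\label{thm:general}
Let $T<K_0\le(U-1)V$. The following hold for arbitrary decoders.
\begin{enumerate}
\item[(a)] If $h\le U-1$ and $\ell$ are positive integers with $h\ell^h\le n$, then $R^*\ge(\ell^h-1)/(h\ell)$. In particular, $R^*=\Omega(n^{1-1/(U-1)})$ for fixed $U$.
\item[(b)] Fix $\epsilon>0$. If $\epsilon UV\le K_0\le(1-\epsilon)UV$, $n\to\infty$ and $U/\log n\to\infty$, then $R^*=(1-o(1))n$.
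\item[(c)] Every scheme satisfies $gR_X^{(2)}\ge\frac12\big\lfloor n/\lceil 2R_Y^{(2)}+2\rceil\big\rfloor$.
\end{enumerate}
\end{theorem}

The following comments explain the results.
\begin{itemize}
\item[\textit{1)}] \textit{Two relays:} The server only needs to compare two counts, and a comparison can be made digit by digit.
\item[\textit{2)}] \textit{Three relays:} Relay 1 does not know how the other survivors are split between Relays 2 and 3. In every wrong split, one of those relays has fewer survivors than it really does. That relay may safely reveal data belonging to the wrong split. Relay 1 can therefore superpose its answers to many splits and let the other two relays cancel the interference. The scheme needs $L$ superpolynomial in $n$, and we have not optimized its large constant.
\item[\textit{3)}] \textit{Four or more relays:} The cancellation uses the fact that two counts determine the third when the total is fixed. This fails for $U\ge4$, and~\eqref{eq:four} rules out any other polynomial gain with an additive decoder.
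\item[\textit{4)}] \textit{Cost to the users:} Forwarding has $gR_X^{(2)}=1$. By Theorem~\ref{thm:general}(c), if $gR_X^{(2)}$ stays bounded, then $R_Y^{(2)}=\Omega(n)$ for every $U$ and every decoder. The larger user rates of our schemes are thus unavoidable, although we do not claim that they are the smallest possible.
\end{itemize}

\section{Achievability Proof of Theorem \ref{thm:main}}

We work over a sufficiently large extension field $\F$ of $\F_q$. An element of $\F$ is a vector over $\F_q$ and the two additions agree, so rates are unaffected. In each scheme the users hold shares of a secret $s$, which in the protocol is the sum of the masks.

\subsection{Example: $U=2$, $V=K_0=4$, $T=3$}

Forwarding has rate $4$. Let $k_1,k_2,k_3$ be independent uniform symbols, and let the relays send the following.
\begin{center}
\begin{tabular}{c|cccc}
Survivors in the cluster & 1 & 2 & 3 & 4\\\hline
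Relay 1 & $k_1$ & $k_2$ & $k_2,\ k_3$ & $s$\\
Relay 2 & $s+k_3$ & $s+k_2$ & $s+k_1,\ s+k_2$ & $s$
\end{tabular}
\end{center}
The entry in column $x$ is shared within the cluster by Shamir's scheme~\cite{Shamir} with threshold $x$. Whenever the two counts add up to at least $4$, the entries sent determine $s$. A coalition with $y_u$ users in cluster $u$ learns the first $y_u$ entries of row $u$, and these are independent of $s$ when $y_1+y_2\le3$. The relay rate is $2$.

\subsection{Reduction to Count Codes}

\begin{lemma}\label{lem:share}
Let the shares $\Sigma_i(s,\omega)$, $i\in\Kc$, be linear in a secret $s\in\F^L$ and a uniform vector $\omega$. Suppose that the distribution of any $T$ shares does not depend on $s$. Suppose also that each set $\Vc_u\subseteq\Mc_u$ is assigned a linear function of its shares, of length at most $RL$, and that these functions determine $s$ whenever $\sum_u|\Vc_u|\ge K_0$. Then there is a linear scheme with $R_X^{(1)}=R_Y^{(1)}=1$ and $R_Y^{(2)}\le R$, in which $X_i^{(2)}$ has the length of $\Sigma_i$.
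\end{lemma}

\begin{IEEEproof}
Draw independent uniform pairs $(Q_j,\omega_j)$, $j\in\Kc$, and set $Z_i=(Q_i,\{\Sigma_i(Q_j,\omega_j)\}_{j\in\Kc})$. The users send
\[
X_i^{(1)}=W_i+Q_i,\qquad X_i^{(2)}=\sum_{j\in\Sc^{(1)}}\Sigma_i(Q_j,\omega_j).
\]
A relay adds in the first round and applies the assigned function in the second. By linearity, the server recovers $\sum_{j\in\Sc^{(1)}}Q_j$ and hence $W_\Sigma$.

Fix $\Tc$. By the first hypothesis, there is a linear map $\delta\mapsto\omega(\delta)$ with $\Sigma_i(\delta,\omega(\delta))=0$ for all $i\in\Tc$. Let $(\delta_j)_{j\in\Kc}$ vanish on $\Tc$ and sum to zero over $\Sc^{(1)}$. The substitution
\[
(W_j,Q_j,\omega_j)\mapsto(W_j-\delta_j,\;Q_j+\delta_j,\;\omega_j+\omega(\delta_j))
\]
preserves the key distribution, every message, and $(W_\Tc,Z_\Tc)$. The joint law of all messages and $Z_\Tc$ therefore depends on the inputs only through $(W_\Sigma,W_\Tc)$. This proves~\eqref{eq:ser} and the exceptional case of~\eqref{eq:rel}.

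Otherwise there is a user $j\in\Sc^{(1)}\setminus(\Mc_u\cup\Tc)$. Changing $W_j$ changes $W_\Sigma$ arbitrarily and leaves the coalition's view unchanged. The law of this view thus depends on the inputs only through $W_\Tc$, which is~\eqref{eq:rel}.
\end{IEEEproof}

Ramp sharing~\cite{BM} splits $g$ symbols into one-symbol shares such that any $K_0$ shares determine the secret and any $T$ reveal nothing. If each relay forwards up to $\min\{V,K_0\}$ shares, Lemma~\ref{lem:share} gives $R_X^{(2)}=1/g$ and $R_Y^{(2)}=n$. This is the scheme of~\cite{LZZC} adapted to our model. It proves feasibility for $T<K_0$ and the upper bound in~\eqref{eq:four}.

A \emph{count code} with range $N$ and threshold $t\ge0$ consists of linear functions $G_u(x)$ of $(s,\omega)$, for $u\in[U]$ and $0\le x\le N$, such that:
\begin{itemize}
\item[(P)] if $\sum_uy_u\le t$, the law of $\{G_u(x):u\in[U],\,x\le y_u\}$ does not depend on $s$;
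\item[(D)] if $\sum_ux_u\ge t+1$, then $(G_u(x_u))_{u\in[U]}$ determines $s$.
\end{itemize}
Its rate is the largest length of a $G_u(x)$ divided by $L$. If several codes for the same secret use independent randomness and each keeps a view independent of $s$, then the combined view is independent of $s$ as well. Secret lengths can be equalized by repetition.

\begin{lemma}\label{lem:count}
Let $\Delta=\lceil g/U\rceil$, $N=\lfloor\min\{V,K_0\}/\Delta\rfloor$ and $t=\lfloor T/\Delta\rfloor$, so that $1\le N\le Un$. A count code with these parameters and rate $R$ gives a linear scheme with $R_X^{(1)}=R_Y^{(1)}=1$, $R_X^{(2)}\le NR$ and $R_Y^{(2)}\le R$.
\end{lemma}

\begin{IEEEproof}
Every view in (P) contains all the $G_u(0)$. Restricting $(s,\omega)$ to the subspace on which these vanish therefore preserves (P) and (D), and leaves $s$ unconstrained. So we may assume $G_u(0)=0$.

For $1\le x\le N$, share $G_u(x)$ among $\Mc_u$ by an independent Shamir scheme with threshold $x\Delta$. The law of the shares of $v_u$ users in each cluster $u$ is determined by the $G_u(x)$ with $x\le v_u/\Delta$. If $\sum_uv_u\le T$, then (P) applies.

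A relay with $v_u$ survivors reconstructs and sends $G_u(x_u)$, where $x_u=\lfloor\min\{v_u,K_0\}/\Delta\rfloor$. If $\sum_uv_u\ge K_0$, then $\Delta\sum_ux_u\ge K_0-U(\Delta-1)>T$, so (D) applies. Now use Lemma~\ref{lem:share}.
\end{IEEEproof}

\subsection{General Scheme for $U=2$}

Put $i=x_1+1$ and $j=1+\min\{N,\max\{-1,t-x_2\}\}$. Then $0\le i,j\le N+1$, and $x_1+x_2>t$ if and only if $i>j$. Let $b=\lceil\log_2(N+2)\rceil$. The secret has one symbol $s_\theta$ for each $0\le\theta<2^b$. For each $\theta$ and each binary string $\pi$ of length at most $b$, draw an independent uniform $k_{\theta,\pi}$.

Write $i+\theta$ and $j+\theta$ with $b+1$ bits. Relay 1 sends $k_{\theta,\pi}$ whenever $\pi1$ is a prefix of $i+\theta$. Relay 2 sends $s_\theta+k_{\theta,\pi}$ whenever $\pi0$ is a prefix of $j+\theta$. The relays use a common $\pi$ if and only if $i>j$, which gives (D). It also gives (P), because lowering the counts cannot raise $i$ or lower $j$.

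Each of the $b$ low bits equals $1$ for exactly half of the shifts $\theta$, so the rate is at most $b/2+1$. Here $N\le2n$ and $n=K_0/g\ge1$. Hence $b\le\log_2n+3$, which proves the upper bound in~\eqref{eq:two}.

\subsection{General Scheme for $U=3$}

Call a code \emph{exact} if it satisfies (P), and satisfies (D) whenever $\sum_ux_u=t+1$.

\begin{lemma}\label{lem:exact}
Let $U=3$ and let $m$ be an integer with $3m^3\ge N+1$. For every $t\ge0$ there is an exact code with range $N$, threshold $t$ and rate at most $72m^2$.
\end{lemma}

\begin{IEEEproof}
\textbf{Removing carries:} Let $w=m^2$, and write each count uniquely as
\[
x_u+1=3wp_u+we_u+r_u,\qquad 0\le p_u<m,\quad e_u\in\{0,1,2\},\quad r_u\in[w].
\]
We use an independent subcode for each $e\in\{0,1,2\}^3$. Relay $u$ sends its message in the $9$ subcodes that agree with its own digit $e_u$. Fix $e$, call $(p_u,r_u)$ the \emph{state} of Relay $u$, and write $t+4-w\sum_ue_u=3wc+\kappa$ with $1\le\kappa\le3w$. Since $3\le\sum_ur_u\le3w$, counts with these digits satisfy
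\begin{align}
\textstyle\sum x_u=t+1&\iff\textstyle\sum p_u=c\text{ and }\sum r_u=\kappa,\label{eq:lex1}\\
\textstyle\sum x_u\le t&\iff\textstyle\sum p_u<c,\text{ or }\big(\sum p_u=c\text{ and }\sum r_u<\kappa\big).\label{eq:lex2}
\end{align}

\textbf{Randomness:} A \emph{cell} is a triple $p\in\{0,\dots,m-1\}^3$ with sum $c$. There are at most $m^2$ cells. The secret has $L=w^{m-1}$ symbols $s_z$, indexed by \emph{labels} $z=(z_1,\dots,z_{m-1})\in\mathbb{Z}_w^{m-1}$. Independently for each cell $p$ and label $z$, draw uniform symbols $k^p_{1,z},k^p_{2,z},k^p_{3,z}$ and a polynomial $f^p_z$ of degree less than $\kappa$, uniform subject to
\begin{equation}
f^p_z(0)=s_z-k^p_{1,z}-k^p_{2,z}-k^p_{3,z}.\label{eq:split}
\end{equation}
Fix distinct nonzero points $\theta_{u,i}\in\F$, for $u\in[3]$ and $i\in[w]$. For $r\in[w]^3$ with sum $\kappa$, Lagrange interpolation gives
\begin{equation}
f^p_z(0)=\xi^p_{1,z}(r)+\xi^p_{2,z}(r)+\xi^p_{3,z}(r),\label{eq:lag}
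\end{equation}
where $\xi^p_{u,z}(r)$ is a linear combination of the values $f^p_z(\theta_{u,i})$ with $i\le r_u$.

\textbf{Privacy:} The message of Relay $u$ in state $(p_u,r_u)$ will be a linear function of the following data only:
\begin{itemize}
\item for cells $p'$ with $p'_u=p_u$, the symbols $k^{p'}_{u,z}$ and the values $f^{p'}_z(\theta_{u,i})$ with $i\le r_u$;
\item for cells $p'$ with $p'_u<p_u$, the entire polynomials $f^{p'}_z$.
\end{itemize}
This rule implies (P). Let $\sum y_u\le t$, and let $(p_u,r_u)$ be the state of the largest count $x\le y_u$ with digit $e_u$. The cells are independent given $s$, so we examine one cell $p'$ at a time.

Suppose that, for some $u$, either no such count exists or $p'_u>p_u$. Then the $k^{p'}_{u,z}$ are absent from the data. By~\eqref{eq:split}, the other variables of the cell are jointly uniform for every $s$.

Otherwise $p'_u\le p_u$ for all $u$. By~\eqref{eq:lex2}, this forces $p'=p$ and $\sum r_u<\kappa$. The data from this cell then consist of its $k$-symbols and fewer than $\kappa$ values of each polynomial at nonzero points. These too are jointly uniform for every $s$.

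\textbf{Delivery:} Relay $u$ sends all $k^{p'}_{u,z}$ with $p'_u=p_u$. By~\eqref{eq:lex1}, \eqref{eq:split} and~\eqref{eq:lag}, it remains to deliver $\xi^p_{u,z}(r)$ for the true $(p,r)$ and all $u$ and $z$. We describe this for $u=1$. The other two deliveries are obtained by permuting the relays cyclically.

Relay 1 knows $(p_1,r_1)$. Its candidate cells are $P_j=(p_1,j,c-p_1-j)$, $0\le j<m$. Let $\sigma=(\sigma_0,\dots,\sigma_{m-1})\in[w]^m$ list one guess of $r_2$ for each candidate. Define a label $z(j,\sigma)$ by
\[
z(j,\sigma)_d=\begin{cases}\sigma_{j+d}&\text{if }j+d<m,\\ \kappa-r_1-\sigma_{j+d-m}&\text{if }j+d\ge m,\end{cases}
\qquad 1\le d\le m-1,
\]
with label coordinates read modulo $w$. For every $\sigma$, Relay 1 sends
\begin{equation}
\Lambda_\sigma=\sum_{j=0}^{m-1}\xi^{P_j}_{1,z(j,\sigma)}\big(r_1,\sigma_j,\kappa-r_1-\sigma_j\big).\label{eq:coded}
\end{equation}
A term is omitted if $P_j$ is not a cell or if $\kappa-r_1-\sigma_j\notin[w]$. The other relays send side information:
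\begin{itemize}
\item Relay 2 sends every $f^{p'}_z$ with $p'_2<p_2$ and $z_{p_2-p'_2}=r_2$.
\item Relay 3 sends every $f^{p'}_z$ with $p'_3<p_3$ and $z_{m-(p_3-p'_3)}=r_3$.
\end{itemize}
All three messages obey the privacy rule.

\textbf{Correctness:} Let $\sum p_u=c$ and $\sum r_u=\kappa$. Take any $\sigma$ with $\sigma_{p_2}=r_2$, and consider term $j$ of~\eqref{eq:coded}.

If $j<p_2$, then coordinate $p_2-j$ of its label is $\sigma_{p_2}=r_2$, so Relay 2 has sent its polynomial. If $j>p_2$, then the third coordinate of $P_j$ is $p_3-(j-p_2)<p_3$. Coordinate $m-(j-p_2)$ of the label is $\kappa-r_1-r_2=r_3$, so Relay 3 has sent the polynomial.

The server subtracts these terms and obtains $\xi^p_{1,z(p_2,\sigma)}(r)$. As the other $m-1$ entries of $\sigma$ vary, $z(p_2,\sigma)$ runs through all labels.

\textbf{Rate:} In one subcode, a relay sends at most $mL$ of the $k$-symbols and $w^m=wL$ coded symbols. It also helps in two deliveries. In each, it sends at most $m^2L/w$ polynomials with at most $3w$ coefficients each. The total is at most $(m+w+6m^2)L\le8m^2L$. The $9$ subcodes give rate at most $72m^2$.
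\end{IEEEproof}

We now handle counts above the threshold. Let $I=\lfloor\log_2N\rfloor$. For $0\le i\le I$, take an independent exact code with range $\lfloor N/2^i\rfloor$ and threshold $\lfloor t/2^i\rfloor$. In code $i$, Relay $u$ sends its messages for those of the counts $\lfloor x_u/2^i\rfloor-d$, $d\in\{0,1,2\}$, that are nonnegative. Property (P) holds because $\sum y_u\le t$ implies $\sum\lfloor y_u/2^i\rfloor\le\lfloor t/2^i\rfloor$.

For (D), put $d_i=\sum_u\lfloor x_u/2^i\rfloor-\lfloor t/2^i\rfloor-1$. Then $d_0\ge0$, $d_{I+1}\le-1$ and $d_i\le2d_{i+1}+4$. The largest $i\le I$ with $d_i\ge0$ therefore has $d_i\le2$. Lowering the three counts in code $i$ by a total of $d_i$ gives messages that were sent and that determine $s$.

By Lemma~\ref{lem:exact}, the rate is $\sum_{i\le I}O((N/2^i)^{2/3})=O(N^{2/3})$. Since $N\le3n$, Lemma~\ref{lem:count} gives the upper bound in~\eqref{eq:three}.

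\section{Converse Proofs of Theorems \ref{thm:main} and \ref{thm:general}}

Fix a scheme and put $R=R_Y^{(2)}$. Let all users and relays survive the first round, and let $s=\sum_{i\in\Kc}W_i$. We begin with a consequence of server security, obtained by comparing two first-round patterns as in~\cite{ZhaoSun,LZZC}.

\begin{lemma}\label{lem:priv}
If $|\Tc|\le T$ and $\Tc\ne\Kc$, then $s$ is independent of $(Y^{(1)}_{[U]},W_\Tc,Z_\Tc)$.
\end{lemma}

\begin{IEEEproof}
Choose $u$ with $\Mc_u\not\subseteq\Tc$ and let $s'=\sum_{i\notin\Mc_u}W_i$. The pattern in which only Relay $u$ drops out, in the first round, is admissible and has the same messages $Y^{(1)}_{[U]}$. For this pattern,~\eqref{eq:ser} gives $I(s;Y^{(1)}_{[U]}\mid s',W_\Tc,Z_\Tc)=0$. Also $I(s;s',W_\Tc,Z_\Tc)=0$, since $s$ contains an independent uniform input from $\Mc_u\setminus\Tc$. Add the two equalities.
\end{IEEEproof}

If $K_0\le T$, take $\Tc$ to be a set of $K_0$ second-round survivors. Then~\eqref{eq:cor} contradicts Lemma~\ref{lem:priv}, so no scheme exists. From now on $T<K_0$.

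Let $Y_u[v]$ denote the second-round message of Relay $u$ when exactly its first $v$ users survive. It is a function of the inputs and keys of those users. Given positive integers $h\le U-1$ and $N\le n/h$, choose nonnegative integers $o_2,\dots,o_U$ with sum $K_0-ghN$, where $o_u\le V-gN$ for $u\le h+1$ and $o_u\le V$ otherwise. This is possible because $ghN\le\min\{V,K_0\}$ and $K_0\le(U-1)V$. Define
\[
A_\alpha=Y_1[g\alpha]\quad(1\le\alpha\le hN),\qquad B^i_j=Y_{i+1}[o_{i+1}+gj]\quad(i\in[h],\ 0\le j<N).
\]
For a \emph{point} $x\in\{0,\dots,N-1\}^h$, put
\[
\alpha(x)=hN-\sum_ix_i,\qquad \mathbf B_x=(B^i_{x_i})_{i\in[h]},\qquad \mathbf B_{\le x}=(B^i_j)_{i\in[h],\,j\le x_i}.
\]
Let $\Gamma$ consist of $Y^{(1)}_{[U]}$ and the $Y_u[o_u]$ with $u>h+1$. \emph{Below, all entropies and functional dependencies are conditional on $\Gamma$, and entropies are divided by $L$.} Thus each second-round relay message has entropy at most $R$, and $H(s)\le1$.

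The messages $A_{\alpha(x)}$ and $\mathbf B_x$, with those in $\Gamma$, correspond to exactly $K_0$ survivors. The variables $A_{<\alpha(x)}$, $\mathbf B_{\le x}$ and the second-round part of $\Gamma$ involve only $K_0-g=T$ users. By~\eqref{eq:cor} and Lemma~\ref{lem:priv}, for $\alpha'\ge\alpha(x)$,
\begin{equation}
H(s\mid A_{\alpha'},\mathbf B_x)=0,\qquad H(s\mid A_{<\alpha(x)},\mathbf B_{\le x})=1.\label{eq:basic}
\end{equation}
Consequently,
\begin{equation}
I(A_{\alpha'};s,\mathbf B_x\mid A_{<\alpha(x)})\ge I(A_{\alpha'};s\mid A_{<\alpha(x)},\mathbf B_x)=1.\label{eq:unit}
\end{equation}

\subsection{Converse for $U=2$}\label{sec:two}

Take $h=1$ and $N=\lfloor n\rfloor$. Put $E_j=(s,B^1_{N-j})$ for $j\in[N]$, and $e(i,d)=H(A_i\mid A_{\le i-d})$. By~\eqref{eq:unit}, for $i\ge j$,
\[
H(A_i\mid A_{<j},E_j)\le e(i,i-j+1)-1 .
\]
Fix $j$, and let $i_{-1}=j-1$ and $i_t=j+2^t-1$ for $t\ge0$. The chain rule gives
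\begin{align}
R+1\ge H(E_j)&\ge\sum_{t\ge0:\,i_t\le N}I(A_{i_t};E_j\mid A_{\le i_{t-1}})\notag\\
&\ge\sum_{t\ge0:\,i_t\le N}\Big(1+e\big(i_t,\lceil2^{t-1}\rceil\big)-e(i_t,2^t)\Big).
\end{align}
Now sum over $j\in[N]$. Each pair $(i,t)$ with $2^t\le i\le N$ occurs once. For fixed $i$, there are $\lfloor\log_2i\rfloor+1\ge\log_2(i+1)$ such pairs, and their $e$-terms telescope to at least $-H(A_i)\ge-R$. Hence
\[
N(2R+1)\ge\sum_{i=1}^N\log_2(i+1)\ge N\Big(\log_2(N+1)-\frac1{\ln2}\Big).
\]
Since $N+1>n$ and $1/\ln2<3/2$, the lower bound in~\eqref{eq:two} follows.

\subsection{Converse for $U=3$ with Additive Decoders}\label{sec:three}

Assume~\eqref{eq:add}. For any $h$ and any point $x$, let $a_x$ be the term of Relay 1 when the server decodes from $A_{\alpha(x)}$ and $\mathbf B_x$. Then $a_x$ is a function of $A_{\alpha(x)}$. By~\eqref{eq:add}, it is \emph{also} a function of $(s,\mathbf B_x)$. Moreover, $(a_x,\mathbf B_x)$ determines $s$, so~\eqref{eq:basic} gives
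\begin{equation}
H(a_x\mid A_{<\alpha(x)},\mathbf B_{\le x})\ge1.\label{eq:alive}
\end{equation}
We will find a few messages that determine many $a_x$. The next lemma bounds the joint entropy of those $a_x$ from below.

\begin{lemma}\label{lem:filt}
Let $P$ be a set of points and $J$ a random variable.
\begin{enumerate}
\item[(i)] If $\alpha$ is injective on $P$, then $H(a_P\mid J)\ge\sum_{x\in P}H(a_x\mid J,A_{<\alpha(x)})$.
\item[(ii)] Let $F_0\subseteq F_1\subseteq\cdots$ be collections of random variables, and assign each $x\in P$ an integer $\tau(x)\ge0$. If $x\mapsto(\alpha(x),\tau(x))$ is injective on $P$, then
\[
H(a_P\mid J)\ge\sum_{x\in P}\Big[H(a_x\mid J,A_{<\alpha(x)},F_{\tau(x)})-H(a_x\mid J,A_{<\alpha(x)},F_{\tau(x)+1})\Big].
\]
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Let $P_\alpha=\{x\in P:\alpha(x)=\alpha\}$. The $a_x$ with $\alpha(x)<\alpha$ are functions of $A_{<\alpha}$, so
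$H(a_P\mid J)\ge\sum_\alpha H(a_{P_\alpha}\mid J,A_{<\alpha})$. This proves (i). For (ii), use
\[
H(a_{P_\alpha}\mid J,A_{<\alpha})\ge\sum_\tau I(a_{P_\alpha};F_{\tau+1}\mid J,A_{<\alpha},F_\tau).
\]
In term $\tau$, keep only the $a_x$ with $\tau(x)=\tau$, if there is one.
\end{IEEEproof}

Let $n\ge2$. Take $h=2$, $\ell=\lfloor(n/2)^{1/3}\rfloor$ and $N=\ell^3$. Write $B_j=B^1_j$, $C_k=B^2_k$ and $x=(j,k)$. Let $\tau(x)=\lfloor j/\ell^2\rfloor$ be the top base-$\ell$ digit of $j$, and let $F_\tau=B_{<\tau\ell^2}$. For $0\le\beta<\ell$, define
\[
P^\beta=\{(j,k):\text{the middle base-$\ell$ digit of $j$ is $\beta$, and }\ell\mid k\}.
\]
On $P^\beta$, the value $\alpha(x)$ determines $j+k$ and hence the low digit of $j$. Thus $(\alpha(x),\tau(x))$ determines $x$. The set $P^\beta$ has $\ell^4$ points but involves only $\ell^2$ values of $j$ and $\ell^2$ values of $k$. Since $F_{\tau(x)}\subseteq B_{\le j}$, Lemma~\ref{lem:filt}(ii) and~\eqref{eq:alive} give
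\begin{equation}
2\ell^2R+1\ge H(a_{P^\beta})\ge\ell^4-\sum_{x\in P^\beta}H(a_x\mid A_{<\alpha(x)},F_{\tau(x)+1}).\label{eq:cut3}
\end{equation}

To bound the last sum, fix $k$ and $\tau$. Given $F_{\tau+1}$, all the $a_{(j,k)}$ whose $j$ has top digit $\tau$ are functions of $(s,C_k)$. By Lemma~\ref{lem:filt}(i),
\begin{equation}
\sum_{j:\,\lfloor j/\ell^2\rfloor=\tau}H(a_{(j,k)}\mid A_{<\alpha(j,k)},F_{\tau+1})\le R+1.\label{eq:die3}
\end{equation}
Sum~\eqref{eq:cut3} over $\beta$, and apply~\eqref{eq:die3} to the $\ell^3$ pairs $(k,\tau)$ with $\ell\mid k$. This yields
\[
2\ell^3R+\ell\ge\ell^5-\ell^3(R+1),\qquad\text{so}\qquad R\ge\frac{\ell^2-2}{3}.
\]
This is the lower bound in~\eqref{eq:three}.

\subsection{Converse for $U\ge4$ with Additive Decoders}\label{sec:four}

Let $n\ge3$. Take $h=3$ and $N=\lfloor n/3\rfloor$. Write $B_j,C_k,D_l$ for $B^1_j,B^2_k,B^3_l$, and $x=(j,k,l)$. A prefix such as $B_{\le j}$ with $j\ge N$ means the whole sequence. For $t\ge0$, define
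\begin{align*}
b(t)&=N^{-3}\sum_xH(a_x\mid A_{<\alpha(x)},B_{\le j+t},C_{\le k}),\\
c(t)&=N^{-3}\sum_xH(a_x\mid A_{<\alpha(x)},B_{\le j},C_{\le k+t}),
\end{align*}
and $\mu=(b+c)/2$. A bar denotes a running average, as in $\bar b(\rho)=\frac1\rho\sum_{t=0}^{\rho-1}b(t)$. Put $\eta=(4R+2)/N$. We show that $\bar\mu$ falls from at least $1$ to at most $\eta$, but that it can fall only slowly.

\textbf{Endpoints:} By~\eqref{eq:alive}, $\bar\mu(1)\ge1$. Next fix $(j^*,k,l)$. Given $(B_{\le j^*},C_{\le k})$, all the $a_{(j,k,l)}$ with $j\le j^*$ are functions of $(s,D_l)$. Lemma~\ref{lem:filt}(i) gives
\[
\sum_{j\le j^*}H(a_x\mid A_{<\alpha(x)},B_{\le j^*},C_{\le k})\le R+1 .
\]
Summing over $0\le j^*<2N$ and all $k,l$ gives $N^4\bar b(N)\le2N^3(R+1)$. The same bound holds for $\bar c(N)$, so
\begin{equation}
\bar\mu(N)\le\eta.\label{eq:end}
\end{equation}

\textbf{Slow decay:} Fix $\rho\in[N]$. For $0\le j^*<2N$ and $0\le k_0,l_0<\rho$, let
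\[
P=\{(j,k,l):\ 0\le j^*-j<\rho,\ \ k\equiv k_0\text{ and }l\equiv l_0\pmod\rho\}.
\]
Put $J=B_{\le j^*}$, $F_\tau=C_{\le k_0+\tau\rho}$ and $\tau(x)=(k-k_0)/\rho$. The pair $(\alpha(x),\tau(x))$ determines $k$ and $j+l$. It therefore determines $j$ modulo $\rho$, and hence $x$.

Let $\nu(k_0)$ count the integers in $\{0,\dots,N-1\}$ that are congruent to $k_0$ modulo $\rho$. Given $J$, the variables $a_P$ are determined by $s$ and $\nu(k_0)+\nu(l_0)$ messages. Apply Lemma~\ref{lem:filt}(ii), and replace $B_{\le j^*}$ by the smaller collection $B_{\le j}$ in the subtracted term:
\begin{align}
1+(\nu(k_0)+\nu(l_0))R\ge\sum_{x\in P}\Big[&H(a_x\mid A_{<\alpha(x)},B_{\le j^*},C_{\le k})\notag\\
&-H(a_x\mid A_{<\alpha(x)},B_{\le j},C_{\le k+\rho})\Big].
\end{align}
Sum over $(j^*,k_0,l_0)$. The left side totals $2N(\rho^2+2N\rho R)\le N^3\rho\,\eta$. On the right, each point $x$ occurs once for each value of $j^*-j$ in $\{0,\dots,\rho-1\}$, so the total is $N^3\rho\,(\bar b(\rho)-c(\rho))$. Thus $\bar b(\rho)-c(\rho)\le\eta$. Exchanging the roles of $B$ and $C$ gives $\bar c(\rho)-b(\rho)\le\eta$. Hence $\mu(\rho)\ge\bar\mu(\rho)-\eta$, and
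\begin{equation}
\bar\mu(\rho+1)=\frac{\rho\bar\mu(\rho)+\mu(\rho)}{\rho+1}\ge\bar\mu(\rho)-\frac{\eta}{\rho+1}.
\end{equation}
Iterating gives $\bar\mu(N)\ge1-\eta\ln N$. Together with~\eqref{eq:end}, this shows that $\eta(1+\ln N)\ge1$, that is,
\[
R\ge\frac{N}{4(1+\ln N)}-\frac12 .
\]
This completes the proof of Theorem~\ref{thm:main}.

\subsection{Converses for Arbitrary Decoders}

\textbf{Proof of Theorem \ref{thm:general}(a):} Take $N=\ell^h$ and the points $x=(d_1,d_2\ell,\dots,d_h\ell^{h-1})$ with $0\le d_i<\ell$. They have $\ell^h$ distinct values of $\alpha(x)$. Let $E$ consist of $s$ and the $h\ell$ messages that occur in their $\mathbf B_x$. By~\eqref{eq:unit},
\[
h\ell R+1\ge H(E)\ge\sum_\alpha I(A_\alpha;E\mid A_{<\alpha})\ge\ell^h .
\]

\textbf{Proof of Theorem \ref{thm:general}(b):} Here we build a longer sequence $A$ from several relays. Let $N=\lfloor n\rfloor$, $\lambda=\lceil\log_2N\rceil$ and $M=\lfloor\epsilon U/3\rfloor$. In the stated limit, eventually $M\ge1$ and
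\[
MV\le K_0\le(U-2M-\lambda)V .
\]
For $u\in[M]$ and $j\in[N]$, set $A_{(u-1)N+j}=Y_u[gj]$. Then $A_{\le\alpha}$ involves exactly $g\alpha$ users. Let $E$ consist of $s$, the messages $Y_u[gN]$ of the next $M-1$ relays, and one message from each of the next $\lambda$ relays, with survivor counts $g,2g,\dots,2^{\lambda-1}g$. Give the remaining relays fixed counts with total $K_0-gMN$. Let $\Gamma$ now consist of their messages and $Y^{(1)}_{[U]}$.

For $\alpha=(u-1)N+j$ we have $MN-\alpha=(M-u)N+(N-j)$, with $0\le N-j<2^\lambda$. So some of the messages in $E$ have counts totaling $g(MN-\alpha)$. Together with $A_{\le\alpha}$ and $\Gamma$, they determine $s$. Together with $A_{<\alpha}$ and $\Gamma$, they involve $T$ users in the second round, so Lemma~\ref{lem:priv} applies. As in~\eqref{eq:unit}, $I(A_\alpha;E\mid A_{<\alpha})\ge1$. Summing over $\alpha$ gives
\[
(M+\lambda-1)R+1\ge MN .
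\]
Since $\lambda/M\to0$, we obtain $R\ge(1-o(1))n$. Forwarding achieves $n$.

\textbf{Proof of Theorem \ref{thm:general}(c):} We may assume $n\ge1$. Take $h=1$, $N=\lfloor n\rfloor$ and $E_j$ as in Section~\ref{sec:two}. Split $gN$ users of cluster 1 into $N$ groups of size $g$. Order the groups' second-round messages greedily as $\Xi_1,\dots,\Xi_N$, so that
\[
d_j:=H(\Xi_j\mid\Xi_{<j})\ge H(\Xi_i\mid\Xi_{<j})\qquad\text{for all }i\ge j.
\]
Then $gR_X^{(2)}\ge d_1\ge\dots\ge d_N\ge0$.

Any $j$ groups and $B^1_{N-j}$ determine $s$. By Lemma~\ref{lem:priv}, any $j-1$ groups and $B^1_{N-j}$ are independent of $s$. As in~\eqref{eq:unit}, this gives $H(\Xi_i\mid\Xi_{<j},E_j)\le d_j-1$ for $i\ge j$. Let $m=\lceil2R+2\rceil$. Whenever $j+m-1\le N$,
\[
\frac m2\ge H(E_j)\ge\sum_{i=j}^{j+m-1}I(\Xi_i;E_j\mid\Xi_{<i})\ge m\,(d_{j+m-1}-d_j+1).
\]
Thus $d_j-d_{j+m-1}\ge\frac12$. Summing over $\lfloor N/m\rfloor=\lfloor n/m\rfloor$ disjoint windows proves the claim.

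\begin{remark}
As in~\cite{LZZC}, a relay does not use first-round messages in the second round. The results also hold if it may use them, provided that~\eqref{eq:ser} is strengthened so that the server sees every user message. The proof of Lemma~\ref{lem:share} already gives this stronger security. The converses go through with $X^{(1)}_\Kc$ in place of $Y^{(1)}_{[U]}$ in Lemma~\ref{lem:priv} and in $\Gamma$.
\end{remark}

\section{Conclusion}

We studied how much a relay can compress the second round of secure aggregation when only the total number of survivors is guaranteed. For additive decoders, and hence for linear schemes, the optimal rate is logarithmic in the forwarding rate $n$ with two relays, of order $n^{2/3}$ with three, and within a logarithmic factor of $n$ with four or more. The two-relay result holds for all schemes.

Three questions remain open. We do not know whether non-additive decoders can help for fixed $U\ge3$. For three relays, our bounds place their optimal rate between the orders $n^{1/2}$ and $n^{2/3}$. We also do not know whether the logarithm in~\eqref{eq:four} is necessary. Finally, it would be useful to know how much of the three-relay gain is available when the input length is polynomial in $n$.

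\end{document}
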